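# Sharp Skewness Thresholds for the Consistency of a Mixed Portmanteau Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mixed portmanteau statistic of Mahdi and Fisher is a log-determinant built from the correlations of residuals and squared residuals, with the lag-zero cross-correlation set to zero. We determine how much skewness it tolerates at a fixed maximum lag, when the limiting residuals are stationary and ergodic, have a finite fourth moment and take at least three values. Let $r$ be the absolute value of the deleted correlation. The test detects every alternative that its components detect if $r\le r_U\approx0.2785$, the root of $re^{1+r}=1$. For white noise the threshold is $r_W\approx0.3416$, and for martingale differences no restriction on $r$ is needed. Both thresholds are sharp for each marginal distribution: above them, a finitely dependent process with that marginal drives the power to zero at every sufficiently large odd lag. We also find exactly which $r$ permit a determinant above one at each given lag. The direct extension of the test to third or higher powers is inconsistent even with normal marginals.

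**Keywords:** Consistency; Cross-correlation; Portmanteau test; Skewness; Toeplitz determinant.

## 1. Introduction

After fitting a linear time series model, an analyst rarely knows what kind of dependence may remain. It can appear in the autocorrelations of the residuals [1, 2], in those of their squares [3], or in the cross-correlations of the two [4, 5]. An omnibus test combines these diagnostics. At the least, it should detect in large samples whatever one of its components detects.

Determinants give a natural way to combine correlations. They were used for residual checking in [6, 7] and extended to vector series in [8]. Mahdi and Fisher [9] apply the idea jointly to residuals and their squares. They derive the null distribution under normality and treat skewed errors with the randomly weighted bootstrap of [10]. Their argument for power rests on the assertion that the matrix is positive definite with determinant in $(0,1]$. The closest earlier warning appears to be that of Lin and McLeod [11], who showed that a finite-sample rescaling can make the matrix of [6] indefinite. That rescaling disappears in the limit at a fixed lag. The effect studied here is present in the population matrix.

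This article determines how far the consistency of the test in [9] extends beyond symmetric errors. The answer depends on the marginal law of the limiting residuals only through
$$r=\frac{|\text{skewness}|}{\sqrt{\text{kurtosis}-1}} .$$
Positive definiteness can fail for every $r>0$. Nevertheless, under the assumptions of Section 2, consistency at all lags survives up to $r_U\approx0.2785$ in general, up to $r_W\approx0.3416$ for white noise, and for all $r<1$ for martingale differences. Beyond the first two bounds we construct, for every marginal law, alternatives on which the statistic tends to $-\infty$ at all large odd lags. No nonnegative critical value, bootstrapped or otherwise, can then give any limiting power.

Section 2 states the assumptions and reviews the statistic. Section 3 proves the bounds and shows that they are sharp, first for a given marginal law and then for a given lag. Section 4 gives numerical values and examples, and Section 5 discusses a remedy and the limitations of the results.

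## 2. Time Series Modeling

Let $\hat\varepsilon_1,\dots,\hat\varepsilon_n$ be the residuals of an ARMA model fitted to $z_1,\dots,z_n$. Call a law $F$ *admissible* if it has mean zero, a finite fourth moment and at least three support points. We assume that
$$n^{-1}\sum_{t=1}^n(\hat\varepsilon_t-e_t)^4\to0\quad\text{in probability},\tag{1}$$
where $\{e_t\}$ is strictly stationary and ergodic with an admissible marginal law. Two standard settings cover all our examples.

1. The centered series is $e_t$, its autocorrelations vanish at lags $1,\dots,p$, and an AR($p$) is fitted by least squares. The fitted coefficients then tend to zero by the ergodic theorem.
2. The series is a causal, invertible ARMA process driven by uncorrelated noise $e_t$, and its parameters are estimated consistently (see [12] for least squares).

Replacing $e_t$ by $-e_t$ changes none of the determinants below, so we take
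$$r=\operatorname{corr}(e_t,e_t^2)\in[0,1).$$
*White noise* means uncorrelated at all nonzero lags. A process is *finitely dependent* if its past and future are independent across some fixed gap; a stationary process of this kind is ergodic. For matrices, $\|\cdot\|$ is the Frobenius norm and $\succeq$ is the positive semidefinite order.

### 2.1. Portmanteau Review

Fix a maximum lag $m$ and put $N=m+1$. Let $\Sigma$ be the correlation matrix of $(e_1,\dots,e_N,e_1^2,\dots,e_N^2)$, and define
$$R(m)=\begin{pmatrix}R_{11}&R_{12}\\R_{12}'&R_{22}\end{pmatrix}=\Sigma-rJ,\qquad J=\begin{pmatrix}0&I_N\\I_N&0\end{pmatrix}.\tag{2}$$
Thus $R_{12}$ has zero diagonal. With $\hat R(m)$ the sample version computed from the residuals, the statistic of [9] is
$$C_m=-\frac nm\log\det\hat R(m).$$
The zero diagonal serves a purpose. An earlier version [13] kept the lag-zero correlation, and its determinant tends to $(1-r^2)^N<1$ for independent skewed errors. Our results concern the version in [9].

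The test rejects when $C_m>c_n$. We set $C_m=+\infty$ if $\det\hat R(m)\le0$, the convention most favorable to power. The Ljung–Box, McLeod–Li and Psaradakis–Vávra statistics are weighted sums of squares of the correlations in $\hat R(m)$. At least one of them grows at rate $n$ exactly when $R(m)\ne I$.

**Lemma 2.1.** *Assume (1) and let $n\to\infty$. If $\det R(m)<1$ and $c_n=o_P(n)$, the rejection probability tends to one. If $\det R(m)>1$, then $C_m\to-\infty$ in probability, and the rejection probability tends to zero for any $c_n\ge0$.*

*Proof.* By (1), Hölder's inequality and the ergodic theorem, $\hat R(m)\to R(m)$ in probability. The determinant is continuous. ∎

Consistency below always refers to critical values that are $o_P(n)$, such as the gamma quantiles of [9]. The bootstrap replicates in [9] are nonnegative, so the bootstrap $p$-value equals one whenever $C_m<0$. If the statistic is computed from $|\det\hat R(m)|$, the lemma holds with $|\det R(m)|$.

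## 3. Consistency Thresholds

For $\nu>0$ define
$$U_\nu(r)=r\{1+\nu(1+r)\}^{1/\nu},\qquad W_\nu(r)=\max_x\ s\,\lambda_\nu^{1/\nu},$$
where
$$s=2rx-r^2,\qquad\lambda_\nu=(1+\nu)(1-\nu x^2)+\nu s.\tag{3}$$
The maximum is over $x\ge r/2$ with $\nu x^2\le1-r^2$, and is zero if there is no such $x$. Put also $U_\infty(r)=r$ and
$$U_0(r)=re^{1+r},\qquad W_0(r)=\max_{y\ge0}\,(r^2+2ry)e^{1-y^2}.$$
Both $U_0$ and $W_0$ are strictly increasing. The thresholds are defined by
$$U_0(r_U)=1,\qquad W_0(r_W)=1 .$$

### 3.1. Bounds on the Determinant

**Lemma 3.1.** *For $0<r<1$, both $U_\nu(r)$ and $W_\nu(r)$ are nonincreasing in $\nu$. For $\nu>0$ they are strictly smaller than $U_0(r)$ and $W_0(r)$, respectively.*

*Proof.* The claim for $U_\nu$ follows from strict concavity of the logarithm. An $x$ that is feasible at $\nu$ is feasible at every smaller value. On that range $\lambda_\nu$ is positive and concave in $\nu$, with $\lambda_0=1$, so $\nu^{-1}\log\lambda_\nu$ is nonincreasing. Moreover
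$$\nu^{-1}\log\lambda_\nu\le\nu^{-1}(\lambda_\nu-1)<1+s-x^2 .$$
With $y=x-r$ we have $1+s-x^2=1-y^2$ and $s\le r^2+2r|y|$. ∎

Let $\psi(x)=\log|x|-x+1$. For $x>0$ we have $\psi(x)\le0$, with equality only at $x=1$. The function $\psi(-s)=\log s+s+1$ increases in $s>0$. A nonsingular symmetric matrix $A$ with eigenvalues $\mu_i$ satisfies
$$\log|\det A|=\sum_i\psi(\mu_i)+\operatorname{tr}(A-I).\tag{4}$$

**Lemma 3.2.** *Let $R=R(m)$ be nonsingular with exactly $k$ negative eigenvalues. If $k=0$, then $\det R\le1$, with equality only for $R=I$. If $k\ge1$, then $r>0$ and $k\le N$, and the following hold with $\nu=k/(N-k)$.*

*(a) $|\det R|\le U_\nu(r)^k$.*

*(b) If $R_{11}=I$, then $k<N$ and $|\det R|\le W_\nu(r)^k$.*

*(c) If $\{e_t\}$ is a martingale difference sequence, then $|\det R|\le\{re^{(1-r^2)/2}\}^k$.*

*Proof.* The case $k=0$ follows from (4). Suppose $k\ge1$, and let
$$O=\frac1{\sqrt2}\begin{pmatrix}I&I\\I&-I\end{pmatrix}.$$
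By (2), $O'RO\succeq\operatorname{diag}(-rI,rI)$, so $r>0$ and $k\le N$. Both diagonal blocks of $O'RO$ have trace $N$, because $\operatorname{tr}R_{12}=0$.

(a) For $\lambda>0$ let $D=\operatorname{diag}(\lambda^{-1/2}I,I)$. The matrix $DO'ROD$ has trace $N+N/\lambda$ and has $k$ negative eigenvalues, each at least $-r/\lambda$. Applying (4) to it gives
$$\log|\det R|\le k\log r+(N-k)\log\lambda+\frac{N+kr}{\lambda}-(N-k).$$
If $k<N$, take $\lambda=(N+kr)/(N-k)=1+\nu(1+r)$. If $k=N$, let $\lambda\to\infty$.

(b) Put $T=R_{12}$, $H=(T+T')/2$ and $S=R_{22}-T'T$. Then $\det R=\det S$, and $S$ has $k$ negative eigenvalues $-s_1\le\dots\le-s_k$. The Schur complement $R_{22}-(T+rI)'(T+rI)$ of $\Sigma$ is positive semidefinite. Hence
$$S\succeq2rH+r^2I,\qquad\operatorname{tr}H=0,\qquad\operatorname{tr}S=N-\|T\|^2\ge Nr^2.\tag{5}$$
In particular $k<N$. If $h_1\le\dots\le h_N$ are the eigenvalues of $H$, monotonicity of eigenvalues gives
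$$h_i\le-\frac{s_i+r^2}{2r},\qquad i\le k.\tag{6}$$

Let $s$ be the mean of the $s_i$ and put $x=(s+r^2)/(2r)$. The first $k$ eigenvalues of $H$ sum to at most $-kx$, so the others sum to at least $kx$. By Cauchy–Schwarz,
$$\|T\|^2\ge\|H\|^2\ge kx^2+\frac{k^2x^2}{N-k}=N\nu x^2 .$$
By (5), $x$ is feasible in the definition of $W_\nu$. The positive eigenvalues of $S$ have mean at most $(N-N\nu x^2+ks)/(N-k)=\lambda_\nu$. The arithmetic–geometric mean inequality gives $|\det S|\le s^k\lambda_\nu^{N-k}\le W_\nu(r)^k$.

(c) Now $R_{11}=I$ and $T$ is strictly triangular, so $\|T\|^2=2\|H\|^2$. By (4)–(6),
$$\log|\det S|\le\sum_{i\le k}\{\psi(-s_i)-2h_i^2\}\le\sum_{i\le k}\Big\{\log s_i+1-\frac{s_i^2}{2r^2}-\frac{r^2}2\Big\}.$$
Each term is largest at $s_i=r$. ∎

**Theorem 3.3.** *Assume (1), let $m\ge1$, and suppose $R(m)\ne I$. Then $|\det R(m)|<1$, and the test is consistent, in each of the following cases:*

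*(a) $r\le r_U$;*

*(b) $r\le r_W$ and $e_t$ is uncorrelated at lags $1,\dots,m$;*

*(c) $\{e_t\}$ is a martingale difference sequence.*

*Proof.* A singular $R(m)$ has determinant zero. Otherwise apply Lemmas 3.1 and 3.2, noting that $re^{(1-r^2)/2}<1$ for $r<1$. Lemma 2.1 gives consistency. ∎

### 3.2. Alternatives with a Given Marginal Distribution

To show sharpness we change the spectrum of $(e_t,e_t^2)$ in a narrow band while keeping the marginal law exactly. We do so by reordering blocks of independent observations. Reordering is a familiar numerical device for approximating a target spectrum [14]. Here we need a proved error bound and, in the white noise case, exactly zero autocorrelations.

We work with a general vector of transformations. Let $X:\mathbb R\to\mathbb R^d$ have mean zero under $F$ and a positive definite covariance matrix $\Gamma$ with unit diagonal. Let $R(m)$ be the matrix of $N\times N$ blocks whose $(t,u)$ block is $EX(e_t)X(e_u)'$ for $t\ne u$ and $I_d$ for $t=u$. When $X(e)$ is the standardized pair $(e,e^2)$, this is (2) with rows and columns reordered.

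**Lemma 3.4.** *Let $y_1,\dots,y_L$ be jointly distributed, each with law $F$, and let $0<\theta<1$. There is a strictly stationary, finitely dependent process with marginal $F$ such that*
$$EX(e_0)X(e_h)'=\frac\theta L\sum_{t=1}^{L-h}EX(y_t)X(y_{t+h})',\qquad h\ge1 .$$

*Proof.* Mark each integer independently with probability $\alpha$. Call $t$ a start if, for some $0\le j<j_0$, the site $t-jL$ is marked and no site in $(t-jL,\,t+L-1]$ is marked. Two starts less than $L$ apart would share their last mark and be congruent modulo $L$. Hence the blocks $[t,t+L-1]$ at distinct starts are disjoint.

The probability of a start is $\sum_{j<j_0}\alpha(1-\alpha)^{(j+1)L-1}$. It tends to $1/L$ as $j_0\to\infty$ and then $\alpha\to0$. Make it exceed $\theta/L$, and thin the starts independently until it equals $\theta/L$.

Fill the retained blocks with independent copies of $(y_1,\dots,y_L)$ and all other sites with independent draws from $F$. Each $e_t$ is then a fixed function of independent, identically distributed inputs within a bounded distance of $t$. Conditioning on the starts gives the marginal law and the formula. ∎

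*Remark 1.* Take $y_1=\dots=y_L$, with $L$ large and $\theta$ near one. For the matrix (2), $\det R(1)$ approaches $\det(I-\Gamma^2)=r^4-4r^2$. So for every admissible $F$ with $r>0$ there is a process for which $R(1)$, and hence every $R(m)$, is indefinite.

For $L>2K$, let $v_1,\dots,v_{2K}$ be the orthonormal vectors in $\mathbb R^L$ with coordinates $\sqrt{2/L}\cos(2\pi jt/L)$ and $\sqrt{2/L}\sin(2\pi jt/L)$, $1\le j\le K$. The projection onto their span has entries $P(t-u)$, where
$$P(h)=\frac2L\sum_{j=1}^K\cos\frac{2\pi jh}L .$$
A random vector is *cyclic* if its law is invariant under cyclic shifts.

**Lemma 3.5.** *Fix $K$ and a symmetric $\Delta$ with $\Gamma+\Delta\succ0$. For all large $L$ there is a cyclic vector $(y_1,\dots,y_L)$ with marginal $F$ such that, as $L\to\infty$,*
$$\sum_{t\ne u}\big\|EX(y_t)X(y_u)'-P(t-u)\Delta\big\|^2\to0.\tag{7}$$
*The $y_t$ can be taken exactly uncorrelated if*
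$$F\text{ has a finite fourth moment},\qquad X_1(y)\text{ is proportional to }y,\qquad\Delta_{11}=0.\tag{8}$$

*Proof.* Let $\xi_1,\dots,\xi_L$ be independent with law $F$, and put $Y_a=\sum_tv_a(t)X(\xi_t)$. By the central limit theorem, $Y=(Y_a)$ converges in law to $G=(G_a)$, whose components are independent $\mathcal N(0,\Gamma)$ vectors.

Choose $0<\eta<1/3$ with $\Gamma+\Delta-3\eta\Gamma\succ0$. There is a bounded continuous function $g\ge3\eta$ with
$$Eg(G)=1,\qquad E\,g(G)G_aG_b'=\delta_{ab}(\Gamma+\Delta).\tag{9}$$
To obtain it, take a continuous, compactly supported density with second moment matrix $I_{2K}\otimes(\Gamma+\Delta-3\eta\Gamma)/(1-3\eta)$. Divide by the density of $G$, multiply by $1-3\eta$, and add $3\eta$.

*Step 1: the effect of weighting by $g(Y)$.* For bounded continuous $f$, let $D_L(f)$ be the array, indexed by $t\ne u$, with entries
$$E\big[f(Y)X(\xi_t)X(\xi_u)'\big]-\sum_{a,b}v_a(t)v_b(u)\,E\big[f(G)(G_aG_b'-\delta_{ab}\Gamma)\big].$$
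The products of a coordinate of $\Gamma^{-1/2}X(\xi_t)$ and a coordinate of $\Gamma^{-1/2}X(\xi_u)$, $t<u$, are orthonormal. By Bessel's inequality, every square-integrable $V$ satisfies
$$\sum_{t\ne u}\big\|E[VX(\xi_t)X(\xi_u)']\big\|^2\le C\,E|V|^2.\tag{10}$$
With Cauchy–Schwarz for the second term of $D_L(f)$, this gives $\limsup_L\|D_L(f)\|^2\le C\,E|f(G)|^2$, where $C$ depends only on $K$ and $\Gamma$.

Take $f(Y)=\exp(i\sum_a\zeta_a'Y_a)$, and put $\tau_t=\sum_av_a(t)\zeta_a=O(L^{-1/2})$. We have $E[Xe^{i\tau'X}]=i\Gamma\tau+o(|\tau|)$. By independence, uniformly in $t\ne u$,
$$E\big[f(Y)X(\xi_t)X(\xi_u)'\big]=-\Gamma\tau_t\tau_u'\Gamma\,Ef(G)+o(1/L).$$
The leading term equals the sum subtracted in $D_L(f)$, so $\|D_L(f)\|\to0$. These exponentials span a dense subspace of $L^2$ of the law of $G$. Therefore $\|D_L(g)\|\to0$. By (9), the subtracted sum for $g$ is $P(t-u)\Delta$.

*Step 2: preserving the marginal.* Let $\mathcal S$ be the $\sigma$-field of the order statistics of $\xi$. We show that $E[g(Y)\mid\mathcal S]\to1$ in $L^2$, using Hoeffding's permutation argument [15].

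Let $\pi$ be an independent uniform permutation, and put $Y_a^\pi=\sum_tv_a(\pi t)X(\xi_t)$. The $v_a$ are centered unit vectors, so $\sum_tv_a(t)v_b(\pi t)$ has mean zero and variance $1/(L-1)$. The central limit theorem, applied conditionally on $\pi$, shows that $(Y,Y^\pi)$ converges to two independent copies of $G$. Hence
$$E\big(E[g(Y)\mid\mathcal S]\big)^2=E\,g(Y)g(Y^\pi)\to1 .$$
Since $Eg(Y)\to1$, the claim follows.

Set $w=1+g(Y)-E[g(Y)\mid\mathcal S]$ when $|E[g(Y)\mid\mathcal S]-1|\le\eta$, and $w=1$ otherwise. Then
$$w\ge2\eta,\qquad E[w\mid\mathcal S]=1,\qquad E\{w-g(Y)\}^2\to0 .$$
Draw a vector with density $w$ relative to $F^L$, and apply an independent uniform cyclic shift. The order statistics retain their law, so each coordinate has law $F$. Before the shift, (7) follows from Step 1 and (10). The shift preserves (7) by convexity, since $P$ has period $L$.

*Step 3: exact uncorrelatedness.* Assume (8). Put $x_t=X_1(\xi_t)$ and $b_{tu}=E[wx_tx_u]$ for $t<u$. Then $\|b\|\to0$. Also $\sum b_{tu}=0$, because $\sum_{t<u}x_tx_u$ is $\mathcal S$-measurable and has mean zero.

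For $Q_a=\sum_{t<u}a_{tu}x_tx_u$ we have $\|Q_a\|_2=\|a\|$. Burkholder's inequality [16] implies $\|\sum d_t\|_4^2\le C\sum\|d_t\|_4^2$ for martingale differences $d_t$. Applying it twice gives $\|Q_a\|_4\le C\|a\|$. Hölder's inequality, $\|Q\|_2^3\le\|Q\|_1\|Q\|_4^2$, then gives $\|a\|\le C\|Q_a\|_1$, with $C$ independent of $L$.

By the Hahn–Banach theorem there is $w_0$ with $\|w_0\|_\infty\le C\|b\|$ and $E[w_0Q_a]=-\langle a,b\rangle$ for all $a$. Put $w_1=w_0-E[w_0\mid\mathcal S]$. If $\sum a_{tu}=0$, then $E[Q_a\mid\mathcal S]=0$, so $E[w_1Q_a]=-\langle a,b\rangle$. If $a$ is constant, both sides of this identity vanish. It therefore holds for every $a$.

For large $L$, the weight $w+w_1$ is nonnegative and has conditional mean one given $\mathcal S$. It satisfies $E[(w+w_1)x_tx_u]=0$ for $t\ne u$. Use it in place of $w$; by (10), the limit (7) is unaffected. ∎

The Toeplitz symbols arising below are indefinite, so the usual positive definite form of Szegő's theorem (see [17]) does not apply. The following variant suffices, and we include a proof for completeness. Integrals in $\omega$ are over $[0,2\pi]$ with respect to $d\omega/2\pi$.

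**Lemma 3.6.** *Let $M(\omega)$ be a Hermitian $d\times d$ trigonometric polynomial, and let $T_N$ be its Toeplitz matrix of $N\times N$ blocks. For almost every real $x$,*
$$N^{-1}\log|\det(T_N-xI)|\to\int\log|\det(M(\omega)-xI)| .$$

*Proof.* Put $\eta=N^{-2}$ and $z=x+i\eta$. For real $\mu$, the integral of $\log|\mu-z|-\log|\mu-x|$ over $x\in\mathbb R$ is $\pi\eta$. Thus the nonnegative function
$$N^{-1}\{\log|\det(T_N-zI)|-\log|\det(T_N-xI)|\}$$
has integral $\pi dN^{-2}$. These integrals are summable, so the function tends to zero almost everywhere.

Fix $x$. The matrix $T_N$ differs from the corresponding block circulant by a Hermitian matrix of bounded rank, so their eigenvalue counting functions differ by $O(1)$. On a fixed interval containing both spectra, $\mu\mapsto\log|\mu-z|$ has variation $O(\log N)$. Integration by parts gives
$$\log|\det(T_N-zI)|=\sum_{j=1}^Nf_N(2\pi j/N)+O(\log N),$$
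where $f_N(\omega)=\log|\det(M(\omega)-zI)|$.

The function $e^{2f_N}$ is a trigonometric polynomial of bounded degree with values in $[\eta^{2d},C]$. So $f_N$ has variation $O(\log N)$, and the sum equals $N\int f_N+O(\log N)$. Monotone convergence as $\eta\downarrow0$ completes the proof. ∎

**Lemma 3.7.** *Suppose a symmetric $\Delta$ satisfies*
$$\Gamma+\Delta\succ0,\qquad\log|\det(I+\Delta)|>\operatorname{tr}\Delta.\tag{11}$$
*For every $p\ge0$ there is a strictly stationary, finitely dependent process with marginal $F$, any $p+1$ consecutive terms of which are independent, such that for some $c>0$ and $m_0$,*
$$|\det R(m)|\ge e^{cm}\ \text{ for all }m\ge m_0,\qquad\det R(m)\ge e^{cm}\ \text{ for odd }m\ge m_0.\tag{12}$$
*Under (8) the process can be taken to be white noise.*

*Proof.* Apply Lemma 3.4 to the vector of Lemma 3.5. Then $R(m)=I+\theta T_N$, where $T_N$ has symbol
$$M(\omega)=\sum_{0<|h|<L}\Big(1-\frac{|h|}L\Big)EX(y_1)X(y_{1+h})'\,e^{ih\omega}$$
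and indices are read modulo $L$. Write $M=\beta\Delta+Z$, with
$$\beta(\omega)=\sum_{|h|<L}\Big(1-\frac{|h|}L\Big)P(h)e^{ih\omega}.$$
By (7), Parseval's identity and $P(0)=2K/L$, we have $L\int\|Z\|^2\to0$ for fixed $K$.

The value $\beta(\omega)$ is the quadratic form of a projection at the unit vector $(L^{-1/2}e^{it\omega})_t$, so $0\le\beta\le1$. Also
$$L\int\beta=2K=L\sum_{h=0}^{L-1}P(h)^2 .$$
We have $P(h)=P(L-h)$, and the Dirichlet kernel formula gives $|P(h)|\le\min(2K/L,1/h)$ for $1\le h\le L/2$. Consequently
$$L\int\beta(1-\beta)=2\sum_{h=1}^{L-1}h\Big(1-\frac hL\Big)P(h)^2\le4(2+\log K).\tag{13}$$

By (11), choose $0<\theta_0<1$ so that $\Psi(\Delta)>0$, where for Hermitian $H$
$$\Psi(H)=\int_{\theta_0}^1\{\log|\det(I+\theta H)|-\theta\operatorname{tr}H\}\,d\theta .$$
The scalar function $\mu\mapsto\int_{\theta_0}^1(\log|1+\theta\mu|-\theta\mu)\,d\theta$ is continuous and at most $C\mu^2$ in modulus. Summing over eigenvalues shows that $\Psi$ is continuous and $|\Psi(H)|\le C\|H\|^2$. It follows that, for all $\beta\in[0,1]$ and Hermitian $Z$,
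$$\Psi(\beta\Delta+Z)\ge\tfrac12\beta\Psi(\Delta)-C\{\beta(1-\beta)+\|Z\|^2\}.\tag{14}$$
Indeed, continuity gives (14) in a neighborhood of $(\beta,Z)=(1,0)$. Outside that neighborhood, $\beta$ is at most a constant times $\beta(1-\beta)+\|Z\|^2$, and the quadratic bound on $\Psi$ suffices. The constant in (14) does not depend on $K$ or $L$.

Integrating (14) and using (13),
$$\liminf_{L\to\infty}L\int\Psi(M)\ge K\Psi(\Delta)-4C(2+\log K).$$
Fix $K$, and then $L$, so large that $\int\Psi(M)>0$. Since $\int\operatorname{tr}M=0$, Fubini's theorem gives $\int\log|\det(I+\theta M)|>0$ for a set of $\theta\in(\theta_0,1)$ of positive measure. Choose such a $\theta$ for which Lemma 3.6 holds at $x=-1/\theta$. With $D_N=\det(I+\theta T_N)$, the sequence $N^{-1}\log|D_N|$ has a positive limit.

Finally, interleave an even number $\ell>p$ of independent copies of this process, setting $e_{\ell t+j}=e^{(j)}_t$ for $0\le j<\ell$. The result is strictly stationary and finitely dependent, and any $\ell$ consecutive terms are independent. If $N=a\ell+b$ with $0\le b<\ell$, then
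$$\det R(m)=D_a^{\ell-b}D_{a+1}^b .$$
For odd $m$ both exponents are even, which proves (12). Under (8), every step preserves uncorrelatedness. ∎

**Theorem 3.8.** *Let $F$ be any admissible law, let $p\ge0$, and let $R(m)$ be the matrix (2).*

*(a) If $r>r_U$, there is a strictly stationary, finitely dependent process with marginal $F$ that is uncorrelated at lags $1,\dots,p$ and satisfies (12).*

*(b) If $r>r_W$, the process can be taken to be white noise.*

*Under (1) with this limiting process, the power of $C_m$ tends to zero at every odd $m\ge m_0$, while at least one component statistic grows at rate $n$.*

*Proof.* Here $\Gamma$ has off-diagonal entry $r$. For (a), choose $r_U<a<r$ and put
$$\Delta=-\frac{1+a}2\begin{pmatrix}1&1\\1&1\end{pmatrix}.$$
The eigenvalues of $\Gamma+\Delta$ are $r-a$ and $1-r$. Also $\log|\det(I+\Delta)|-\operatorname{tr}\Delta=\log U_0(a)>0$.

For (b), let $y$ attain the maximum in $W_0(r)$ and put
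$$\Delta=\begin{pmatrix}0&-y-r\\-y-r&y^2+\epsilon-1\end{pmatrix},\qquad\Gamma+\Delta=\begin{pmatrix}1&-y\\-y&y^2+\epsilon\end{pmatrix}\succ0.\tag{15}$$
Then $\det(I+\Delta)=\epsilon-r^2-2ry$. As $\epsilon\downarrow0$, the difference $\log|\det(I+\Delta)|-\operatorname{tr}\Delta$ tends to $\log W_0(r)>0$, and (8) holds. Apply Lemmas 3.7 and 2.1. ∎

The discussion in [9] suggests adding further generalized correlations to the matrix. The direct way is to take $X$ to be the standardized vector $(e,e^2,\dots,e^d)$, again with all lag-zero cross-correlations set to zero.

**Corollary 3.9.** *Let $F$ have mean zero, $2d$ finite moments and more than $d$ support points. For this extension, $|\det R(m)|<1$ whenever $R(m)\ne I$, for all $m$ and all stationary processes with marginal $F$, if and only if*
$$\lambda_{\max}(\Gamma)\le1+r_U .$$
*Otherwise (12) holds for some finitely dependent process with marginal $F$. If $F$ is normal, (12) holds for a white noise when $d=3$, and for a martingale difference sequence when $d\ge4$.*

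*Proof.* The matrix $R(m)+I_N\otimes(\Gamma-I)$ is a correlation matrix. Under the stated bound, all eigenvalues of $R(m)$ are therefore at least $-r_U$. On that range $\psi\le0$, with equality only at $-r_U$ and $1$. So (4) gives $|\det R(m)|\le1$. The eigenvalues have mean one, so equality forces $R(m)=I$.

If the bound fails, take a unit top eigenvector $v$ of $\Gamma$ and $r_U<a<\lambda_{\max}(\Gamma)-1$. Then $\Delta=-(1+a)vv'$ satisfies (11).

Now let $F$ be normal. For $d=3$, the square is uncorrelated with $e$ and $e^3$, and $\operatorname{corr}(e,e^3)=\sqrt{3/5}>r_W$. Use (15) on these two coordinates. For $d\ge4$, we have $\operatorname{corr}(e^2,e^4)=\sqrt3/2>r_U$, so the eigenvector construction applies to the even powers alone. Multiply the resulting process by independent fair signs. This gives a martingale difference sequence with the same marginal, and the odd powers add only an identity block to $R(m)$. ∎

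### 3.3. Alternatives at a Given Lag

Theorem 3.8 fixes the marginal law and needs a large lag. We now fix $m\ge2$ and $r$, and let the marginal vary. In this subsection
$$\nu=\frac2{m-1}=\frac2{N-2}.$$
Let $A$ be the $N\times N$ circulant with zero diagonal and off-diagonal entries $-\nu\cos\{2\pi(t-u)/N\}$. Its eigenvalues are $-1$ (twice) and $\nu$ ($N-2$ times). The diagonal entries of $A^2$ equal $\nu$.

**Lemma 3.10.** *The matrix $I+\frac12(1+a)A$ is the second moment matrix of a random vector in $\{-1,1\}^N$ if $N\in\{3,4\}$ and $0\le a\le1$, or if $N\ge5$ and $0\le a\le2/5$.*

*Proof.* Let $\sigma_1,\sigma_2$ be independent fair signs. For $N=3$ and $N=4$, use $(\sigma_1,\sigma_1,\sigma_1)$ and $(\sigma_1,\sigma_2,\sigma_1,\sigma_2)$, respectively, with probability $(1+a)/2$. Otherwise use independent signs.

Let $N\ge5$ and $c=(1+a)/(N-2)$. The required second moment at lag $h$ is
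$$\rho(h)=\frac{1+c}N\sum_{k=0}^{N-1}\cos\frac{2\pi kh}N-c\cos\frac{2\pi h}N .$$
The square wave $\operatorname{sgn}\cos(2\pi jt/N+\varphi)$, with uniform phase $\varphi$, has the classical triangular correlation $\tau(2\pi jh/N)$. Its Fourier series and Möbius inversion give
$$\tau(x)=\frac8{\pi^2}\sum_{l\text{ odd}}\frac{\cos lx}{l^2},\qquad\cos x=\frac{\pi^2}8\sum_{l\text{ odd}}\frac{\mu(l)}{l^2}\tau(lx),$$
where $l\ge1$ and $\mu$ is the Möbius function. Substituting,
$$\rho(h)=\frac{\pi^2}8\sum_{j=0}^{N-1}\Big\{\frac{1+c}N\Pi_j-\frac c2(\Omega_j+\Omega_{-j})\Big\}\,\tau\Big(\frac{2\pi jh}N\Big),\tag{16}$$
where, with congruences modulo $N$,
$$\Pi_j=\sum_{l\text{ odd}}\frac{\mu(l)}{l^2}\#\{k:lk\equiv j\},\qquad\Omega_j=\sum_{l\text{ odd},\ l\equiv j}\frac{\mu(l)}{l^2}.$$

Let $g=\gcd(j,N)$. The count in $\Pi_j$ is $\gcd(l,N)$ if this number divides $j$, and zero otherwise. It is multiplicative in $l$, so, with products over odd primes $q$,
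$$\Pi_j=\prod_{q\nmid N}(1-q^{-2})\prod_{q\mid g}(1-q^{-1})\ge\frac8{\pi^2g}.$$
We also have $\Omega_j+\Omega_{-j}\le10/(\pi^2g)$, by the following cases.

- If $g=1$, the classes $j$ and $-j$ are distinct. The sum of $l^{-2}$ over odd $l$ with $\mu(l)=1$ is $\frac12(12/\pi^2+8/\pi^2)=10/\pi^2$.
- If $g$ is even, both sums are empty.
- If $g\ge3$ is odd, every $l$ involved is a multiple of $g$. The two sums total at most $\pi^2/(4g^2)\le10/(\pi^2g)$.

Each brace in (16) is thus at least $\Pi_j\{(1+c)/N-5c/8\}$. This is nonnegative when $a(5N-8)\le3N-8$, which holds for $a\le2/5$ and $N\ge5$. Setting $h=0$ shows that the coefficients in (16) sum to one. A mixture of square waves therefore has second moments $\rho$. ∎

**Lemma 3.11.** *Let $0<r<1$. Let $R$ have symmetric circulant blocks $R_{11},R_{12},R_{22}$ with diagonals $1,0,1$, and suppose $R+rJ\succeq0$. Suppose $R_{11}$ is nonsingular and is the second moment matrix of a random sign vector. Then $R$ is a limit of matrices $R(m)$ of strictly stationary, finitely dependent processes with admissible marginals and $\operatorname{corr}(e_t,e_t^2)=r$. If $R_{11}=I$, these processes can be taken uncorrelated at lags $1,\dots,m$.*

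*Proof.* After a random cyclic shift and a random global sign, the sign vector $\sigma$ is cyclic and symmetric. Put $V=(R_{12}+rI)R_{11}^{-1}\sigma+\zeta$. Here $\zeta$ is an independent centered normal vector whose covariance is the Schur complement of $R_{11}$ in $R+rJ$. The pair $(\sigma,V)$ is jointly cyclic and symmetric, with covariance $R+rJ$.

For $b\in[0,1]$ and small $\delta>0$, independently replace each $\sigma_t$ by $-1$ with probability $\delta b$. Call the result $\tilde\sigma_t$. The variable $\tilde\sigma_t(1+\delta V_t)$ has mean $\delta(r-b)+O(\delta^2)$; let $y_t$ be its centered version. As $\delta\to0$, uniformly in $b$,
$$y_t\to\sigma_t,\qquad\frac{y_t^2-1}{2\delta}\to V_t+(b-r)\sigma_t\qquad\text{in }L^2.\tag{17}$$

Suppose $R_{11}=I$. Third moments of $(\sigma,V)$ vanish by symmetry, so the circulant correlation matrix $\Lambda$ of $y$ is $I+O(\delta^2)$. In this case replace $y$ by the uncorrelated cyclic vector $\Lambda^{-1/2}y$. The change is $O(\delta^2)$ in $L^4$, so (17) still holds.

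In either case, $\operatorname{corr}(y_t,y_t^2)$ is continuous in $b$ and converges uniformly to $b/\sqrt{1-r^2+b^2}$. This limit is strictly increasing and equals $r$ at $b=r$. We can therefore choose $b=b_\delta\to r$ so that the correlation is exactly $r$. The marginal is then admissible, and the correlation matrix of $(y,y^2)$ tends to $R+rJ$.

Repeat $y$ periodically to a length $L$ and apply Lemma 3.4. This multiplies the correlations at lag $h$, $1\le h\le m$, by $\theta(1-h/L)$. Let $L\to\infty$, $\theta\to1$ and $\delta\to0$. ∎

**Theorem 3.12.** *Fix $m\ge2$ and $0\le r<1$, and let $\nu=2/(m-1)$. Among stationary ergodic processes with admissible marginal and $\operatorname{corr}(e_t,e_t^2)=r$:*

*(a) some process has $\det R(m)>1$ if and only if $U_\nu(r)>1$;*

*(b) some process uncorrelated at lags $1,\dots,m$ has $\det R(m)>1$ if and only if $W_\nu(r)>1$.*

*In both cases the process can be taken finitely dependent.*

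*Proof.* If $\det R(m)>1$, the number $k$ of negative eigenvalues is even and at least two. Hence $k/(N-k)\ge\nu$, and Lemmas 3.1 and 3.2 give necessity in both parts.

For sufficiency in (a), choose $0<a<r$ with $U_\nu(a)>1$. If $N\ge5$ we may also require $a\le2/5$, since
$$U_\nu(2/5)^2\ge U_{2/3}(2/5)^2=\tfrac4{25}\big(\tfrac{29}{15}\big)^3>1 .$$
Put
$$R=I+\frac{1+a}2\begin{pmatrix}A&A\\A&A\end{pmatrix}.$$
Then $O'RO=\operatorname{diag}(I+(1+a)A,\,I)$. It follows that $\det R=U_\nu(a)^2>1$, and that $R+rJ\succ0$ because $a<r<1$. Apply Lemmas 3.10 and 3.11.

For (b), let $x$ attain $W_\nu(r)$ and put
$$R_{11}=I,\qquad R_{12}=xA,\qquad R_{22}=(xA+rI)^2+(1-r^2-\nu x^2)(I+A).$$
The block $R_{22}$ has unit diagonal. Its second term is positive semidefinite and is the Schur complement in $R+rJ$, so $R+rJ\succeq0$. In the notation of (3), $R_{22}-R_{12}^2$ has eigenvalues $-s$ (twice) and $\lambda_\nu$ ($N-2$ times). Thus $\det R=W_\nu(r)^2>1$. Apply Lemma 3.11 with independent signs. ∎

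## 4. Numerical Values and Illustrative Examples

Table 1 evaluates the criteria of Theorem 3.12. The entries are numerical solutions of the defining equations; no simulation is involved.

**Table 1.** Infimum of the values of $r$ for which $\det R(m)>1$ is possible.

| Limiting residuals | $m=2$ | $m=3$ | $m=5$ | $m=10$ | $m=20$ | some $m$ |
|---|---|---|---|---|---|---|
| Unrestricted | 0.500 | 0.414 | 0.355 | 0.315 | 0.297 | 0.278 |
| Uncorrelated to lag $m$ | never | never | 0.518 | 0.414 | 0.375 | 0.342 |
| Martingale difference | never | never | never | never | never | never |

The first two entries of the second row follow from $x^2\ge s$, which gives $s\lambda_1\le s(2-s)\le1$.

### 4.1. A Seasonal Autoregression

Failure can occur in an ordinary linear model. Consider a quarterly version of the exponential autoregression of [18],
$$z_t=\phi z_{t-4}+\eta_t,\qquad0<\phi<1,$$
where the independent innovations are zero with probability $\phi$ and standard exponential otherwise. The marginal is standard exponential, so $r^2=1/2$. Fit an AR($p$) with $p\le3$ by least squares. Then (1) holds with $e_t=z_t-1$.

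Among lags $1,\dots,5$, only lag 4 has nonzero correlations. The correlation matrix between $(e_t,e_t^2)$ and $(e_{t+4},e_{t+4}^2)$ is
$$B=\begin{pmatrix}\phi&\phi^2r\\\phi r&\phi^2\end{pmatrix}.$$
Six consecutive times contain two independent pairs at distance four. Hence
$$\det R(5)=\det(I-B'B)^2=\Big\{1-\tfrac32(\phi^2+\phi^4)+\tfrac14\phi^6\Big\}^2 .$$
At $\phi=0.9$ this is approximately $1.137$. The residuals have autocorrelation $0.9$ at lag 4, and the Ljung–Box statistic grows like $0.81n$. Yet $C_5\to-\infty$, and its gamma and bootstrap $p$-values equal one with probability tending to one.

### 4.2. Skewed Student Errors

The skewed Student law used in the simulations of [9] has reported skewness $0.85$ and excess kurtosis $1.73$. Thus $r\approx0.85/\sqrt{3.73}\approx0.44>r_W$. Theorem 3.8 gives a dependent white noise with exactly this marginal law. Use it to drive any causal, invertible ARMA model, and estimate that model consistently. At every sufficiently large odd lag the mixed test has limiting power zero, although the McLeod–Li test or a Psaradakis–Vávra test is consistent.

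## 5. Discussion

Setting the lag-zero correlation to zero makes $R(m)=I$ for independent skewed errors, but it permits negative eigenvalues under the alternative. Lemma 3.2 bounds the factor that each such eigenvalue can contribute to the determinant. The thresholds are the points at which those bounds reach one. The martingale difference case includes stationary GARCH errors with a finite fourth moment, so power studies based on them cannot exhibit a limiting determinant above one.

There is a simple remedy: also reject whenever $\hat R(m)$ is not positive definite. When $R(m)=I$, this changes the decision with probability tending to zero. By the case $k=0$ of Lemma 3.2, the modified test is consistent whenever $R(m)\ne I$. Checking only the sign of the determinant is not enough, since the failures above have an even number of negative eigenvalues. Another option is to standardize the pair $(\hat\varepsilon_t,\hat\varepsilon_t^2)$ by its full lag-zero covariance matrix, as [8] does for vector residuals.

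The results concern a fixed lag and a fixed alternative, and they do not affect the null distribution derived in [9]. Theorem 3.8 gives no explicit $m_0$, and at even lags it controls only the modulus of the determinant. In Theorem 3.12(b), autocorrelations are required to vanish only up to lag $m$. The exact criterion at a given lag for processes uncorrelated at all lags remains open.
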